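# Convex hulls of constant capacity single node fixed-charge sets with several node capacity levels

Claude

*Autonomous unpublished manuscript*

**Abstract** Agra and Doostmohammadi described the convex hull of the single node fixed-charge set with constant arc capacities and a node that is either open or closed. Keeping the arc capacities constant, we extend their theorem to any finite list of node capacities selected by binary variables. We determine all non-trivial facets and give a combinatorial separation algorithm. We then let the node capacity be $dy$ with $y\in\{0,\dots,U\}$. For every $U$, every integer arc capacity $c$ and every integer $d>c$, we obtain a finite, possibly redundant, description in the original variables. Its inequalities are sums of flow cover type inequalities with determinants as multipliers, and the number of summands is bounded through the continued fraction of $d/c$. On a family of instances with data of magnitude $O(U)$, facets have factorially large coefficients, and $\Theta(U)$ additional variables are necessary and sufficient for a description with polynomially bounded integer coefficients.

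**Keywords** Single node flow set · Convex hull · Flow cover inequalities · Modular capacities

## 1 Introduction

Let $N=\{1,\dots,n\}$ and $M=\{0,\dots,U\}$, where $U\ge1$. This paper studies the mixed integer sets

$$X=\Big\{(x,z,w)\in\mathbb R^n_+\times\mathbb B^n\times\mathbb B^{U+1}\ \Big|\ \sum_{j\in N}x_j\le\sum_{t\in M}b_tw_t,\ \sum_{t\in M}w_t=1,\ x_j\le cz_j,\ j\in N\Big\}$$

and

$$Y=\Big\{(x,z,y)\in\mathbb R^n_+\times\mathbb B^n\times M\ \Big|\ \sum_{j\in N}x_j\le dy,\ x_j\le cz_j,\ j\in N\Big\},$$

where $\mathbb B=\{0,1\}$, $c,d>0$ and $0\le b_0<b_1<\dots<b_U$. We write $P=\operatorname{conv}(X)$ and $Q=\operatorname{conv}(Y)$.

In both sets, $x_j$ is the flow on an arc entering a node and $z_j$ is the set-up variable of that arc. In $X$ the node operates at one of the capacity levels $b_t$. In $Y$ its capacity consists of $y$ identical modules. If $b_t=dt$, then $Q$ is the image of $P$ under $y=\sum_t tw_t$. Such sets appear when a facility comes in several sizes, or when several batches or vehicles may be used in one period. Replacing an integer variable by level indicators is also a common reformulation technique, see [6].

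Padberg et al. [13] proved that flow cover inequalities give the convex hull when the node capacity is fixed and the arc capacities are equal. Agra and Doostmohammadi settled the case of the two levels $0$ and $d$.

**Proposition 1** ([2, Theorem 1]) *Let $U=1$, $c<d<(n-1)c$ and $r=d-c\lfloor d/c\rfloor>0$. Then $Q$ is described by the linear relaxation of $Y$, the inequalities $x_j\le cy$, and the set-up flow covers*

$$\sum_{j\in S_1}x_j+\sum_{j\in S_2}(x_j-rz_j)\le\big(d-(\lceil d/c\rceil-|S_1|)r\big)y,\tag{1}$$

*where $S_1,S_2\subseteq N$ are disjoint and $|S_1|<\lceil d/c\rceil\le|S_1|+|S_2|$.*

They proposed the case of a general integer $y$ for further study. Without arc set-ups, that case is solved by the residual capacity inequalities of Magnanti et al. [12]. With arc set-ups, strong valid inequalities were found by Atamtürk and Günlük [4]. The closest work is that of Agra, Doostmohammadi and Louveaux [3]. For constant arc capacities they give a compact extended formulation, and a partial description in the original variables which is exact under an additional condition. Extended formulations of both $P$ and $Q$ follow from disjunctive programming [5], at the price of copying the arc variables for every level. To our knowledge, neither polytope has been described for general data without such copies.

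We prove three results.

- For arbitrary levels, the non-trivial facets of $P$ belong to one closed-form family, the *staircase inequalities* (Theorem 1). We characterize the members that are needed and separate in $O(n^2U+U^2)$ operations. Proposition 1 is the case $(b_0,b_1)=(0,d)$.
- For all integers $d>c$ and all $U$, the polytope $Q$ is described in the original variables by trivial inequalities and by combinations of at most $\kappa$ staircase inequalities, with multipliers given by determinants (Theorem 2). The number $\kappa$ is at most $U$ and at most linear in the sum of the partial quotients of $d/c$.
- On some instances, $Q$ has a facet with $U-1$ different non-zero flow coefficients and a coefficient $2^{U-1}(U-1)!$ (Theorem 3). On these instances, the number of additional variables used by Theorem 1 is optimal up to a constant factor among formulations with polynomially bounded integer coefficients.

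Section 2 collects basic properties of $P$, and Section 3 derives its description. Section 4 treats $Q$. Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Properties of P

For $t\in M$, let $X^t$ be the set of $(x,z)\in\mathbb R^n_+\times\mathbb B^n$ with $\sum_jx_j\le b_t$ and $x_j\le cz_j$ for all $j$. An arc is *full* if $x_j=c$. Put

$$k_t=\lfloor b_t/c\rfloor,\qquad r_t=b_t-ck_t,\qquad \sigma_i^t=\min\{c,(b_t-(i-1)c)^+\}.$$

Thus the sequence $\sigma^t$ consists of $k_t$ entries $c$, one entry $r_t$, and then zeros. For a linear form $L(x,z)$, let

$$\varphi_t(L)=\max\{L(x,z)\mid (x,z)\in X^t\}.$$

We call the following constraints *trivial*:

$$-x_j\le0,\qquad x_j-cz_j\le0,\qquad z_j\le1,\qquad j\in N,\tag{2}$$

$$w\ge0,\qquad \sum_{t\in M}w_t=1.\tag{3}$$

**Proposition 2** *The dimension of $P$ is $2n+U$. A point satisfying (3) belongs to $P$ if and only if $L(x,z)\le\sum_t\varphi_t(L)w_t$ for every linear form $L$.*

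*Proof* The set $X^U$ is full-dimensional and every $X^t$ contains the origin, which gives the dimension. The section of $P$ at $w$ is the Minkowski sum $\sum_tw_t\operatorname{conv}(X^t)$, whose support function is $\sum_tw_t\varphi_t$. ∎

**Proposition 3** *Let $L=\sum_j(\alpha_jx_j-\beta_jz_j)$ with $\alpha,\beta\ge0$, and suppose that the numbers $p_j=c\alpha_j-\beta_j$ satisfy $p_1\ge\dots\ge p_n\ge0$. Put $p_j=0$ for $j>n$. Then*

$$\varphi_t(L)=\sum_{j=1}^{k_t}p_j+\max_{j\in N}\big(\min\{p_j,p_{k_t+1}\}-(c-r_t)\alpha_j\big)^+.\tag{4}$$

*Proof* For fixed $z$ we may take $x$ to be a vertex of a continuous knapsack polytope, and then close all arcs without flow. If every open arc is full, the best value is $\sum_{j\le k_t}p_j$.

Otherwise $k_t<n$, exactly $k_t$ arcs are full, and one further arc $j$ carries $r_t$. Such points are feasible whenever $k_t<n$. For given $j$, the best one has value $\sum_{i\le k_t}p_i+\min\{p_j,p_{k_t+1}\}-(c-r_t)\alpha_j$. If $k_t\ge n$, the last term of (4) is zero. ∎

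## 3 Staircase inequalities

Choose distinct arcs $j_1,\dots,j_s$, with $s\ge1$, and numbers $0\le\theta_1\le\dots\le\theta_s\le c$. We call

$$L=\sum_{i=1}^s(x_{j_i}-\theta_iz_{j_i})$$

a *staircase form* with *support* $S=\{j_1,\dots,j_s\}$. It is *anchored* if, for every positive value $\vartheta$ occurring in $\theta$, there is a level $t$ with

$$k_t<s\qquad\text{and}\qquad\theta_{k_t+1}=r_t=\vartheta.$$

Such a level is an *anchor* of $\vartheta$. There are finitely many anchored forms, and they all have $\theta_s<c$. As in the mixing inequalities of [8], several remainders may occur together.

**Proposition 4** *A staircase form has $\varphi_t(L)=\sum_{i=1}^s(\sigma_i^t-\theta_i)^+$. Hence the staircase inequality*

$$\sum_{i=1}^s(x_{j_i}-\theta_iz_{j_i})\le\sum_{t\in M}\Big(\sum_{i=1}^s(\sigma_i^t-\theta_i)^+\Big)w_t\tag{5}$$

*is valid for $P$.*

*Proof* If $k$ arcs of $S$ are open, then

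$$L\le\min\{b_t,ck\}-\sum_{i\le k}\theta_i=\sum_{i\le k}(\sigma_i^t-\theta_i)\le\sum_{i=1}^s(\sigma_i^t-\theta_i)^+.$$

The bound is attained by the *greedy point*, which sends $\sigma_i^t$ through $j_i$ whenever $\sigma_i^t>\theta_i$ and closes all other arcs. ∎

**Proposition 5** *Let $L$ be anchored, and let $s_0$ be the number of zero entries of $\theta$. Then (5) defines a facet of $P$ if and only if all of the following hold:*

*(i) $s_0=0$ or $b_0\le c(s_0-1)$;*

*(ii) $s=1$ or $\theta_1<b_t<cs$ for some $t\in M$;*

*(iii) $\theta_s>0$, or $S=N$, or $b_U>cs$.*

*Proof* For necessity, we show that when a condition fails the face satisfies an additional independent equation.

Suppose (i) fails, and consider a point of $X^t$ with $z_{j_1}=0$. If fewer than $s_0$ arcs of $S$ are open, then $L\le c(s_0-1)<\min\{b_t,cs_0\}\le\varphi_t(L)$. Otherwise some open arc has a positive entry of $\theta$, and replacing it by $j_1$ increases $L$. Thus $z_{j_1}=1$ on the face.

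Suppose (ii) fails. At a level with $b_t\ge cs$, a maximizer fills every arc of $S$. At a level with $b_t\le\theta_1$, every term of $L$ is non-positive and vanishes at a maximizer. Thus $x_{j_1}-\theta_1z_{j_1}=(c-\theta_1)\sum_{t:b_t\ge cs}w_t$ on the face. This equation is independent because $s\ge2$.

If (iii) fails, then $x_j=0$ on the face for every $j\notin S$.

For sufficiency, let $\sum_j(\pi_jx_j-\rho_jz_j)$ be constant on the maximizers of $L$ over $X^t$, for each $t$. It suffices to show that this form is a multiple of $L$. Write $\theta(j_i)=\theta_i$.

Let $j\notin S$. Opening $j$ without flow at a greedy point gives $\rho_j=0$. By (iii), some greedy point leaves node capacity unused: take an anchor of $\theta_s$ if $\theta_s>0$, and level $U$ otherwise. Sending a small flow through $j$ gives $\pi_j=0$.

Let $j\in S$ with $\theta(j)=0$. By (i), some maximizer at level $0$ has $x_j=0$, so $\rho_j=0$. If $\theta(j)>0$, take an anchor $t$ of $\theta(j)$ and reorder equal entries so that $j=j_{k_t+1}$. Fill the first $k_t$ arcs. Both closing $j$ and sending $r_t$ through $j$ give maximizers. Hence $\rho_j=\theta(j)\pi_j$ for all $j\in S$.

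It remains to show that $\pi$ is constant on $S$. If $\theta_1<\theta_s$, take any $j$ with $\theta(j)=\theta_s$ and the maximizer just constructed with $x_j=r_t$. Every arc $i$ with $\theta(i)<\theta_s$ is full, and a small flow can be moved from $i$ to $j$. Thus $\pi_i=\pi_j$.

If $\theta$ is constant and $s\ge2$, take $t$ as in (ii). At the greedy point, the terms of $L$ have the values $(\sigma_i^t-\theta_1)^+$, which are not all equal. Every permutation of $S$ gives another maximizer, so again $\pi$ is constant on $S$. ∎

For the data of Proposition 1, the anchored forms with $\theta_s>0$ give exactly (1). The facets with $\theta=0$ are $x_j\le cy$ and $\sum_jx_j\le dy$. With more levels, facets with several different positive set-up coefficients appear.

*Example 1* Let $n=4$, $c=5$ and $(b_0,b_1,b_2)=(0,7,13)$. The vector $\theta=(0,2,3,3)$ has anchors $1$ and $2$. By Proposition 5,

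$$x_1+x_2+x_3+x_4-2z_2-3z_3-3z_4\le5w_1+8w_2$$

defines a facet of $P$.

The next lemma decomposes any objective into staircase forms, exactly and at all levels at once. It slices the objective by thresholds, as in the Lovász extension [11]. Here the thresholds are applied to the slopes of certain convex functions.

**Lemma 1** *For every linear form $L$ there are anchored staircase forms $L^1,\dots,L^h$ with nested supports ($h\ge0$), numbers $\mu_i>0$, and a non-negative combination $\ell(x,z)\le\ell_0$ of the inequalities (2), such that*

$$L=\sum_i\mu_iL^i+\ell\qquad\text{and}\qquad\varphi_t(L)=\sum_i\mu_i\varphi_t(L^i)+\ell_0\quad\text{for all }t\in M.$$

*Proof* Write $L=\sum_j(\alpha_jx_j-\beta_jz_j)$.

*Step 1: removing trivial terms.* If $\alpha_j<0$, move $\alpha_jx_j$ to $\ell$. No $\varphi_t$ changes, since $x_j$ can be set to zero. If $\beta_j<0$, move $|\beta_j|z_j$ to $\ell$. Every $\varphi_t$ decreases by $|\beta_j|$, since $z_j$ can be set to one, and this amount goes to $\ell_0$.

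Now $\alpha,\beta\ge0$. If $p_j=c\alpha_j-\beta_j\le0$, move

$$\alpha_jx_j-\beta_jz_j=\frac{\beta_j}{c}(x_j-cz_j)+\frac{|p_j|}{c}(-x_j)$$

to $\ell$. No $\varphi_t$ changes, since the arc can be closed. Number the arcs so that the remaining form has $p_1\ge\dots\ge p_n\ge0$.

Put $\alpha'_j=\min_{i\le j}\alpha_i$ and move $\sum_j(\alpha_j-\alpha'_j)(x_j-cz_j)$ to $\ell$. This preserves every $p_j$. If $\alpha'_j=\alpha_i$ with $i\le j$, the new set-up coefficient is $c\alpha_i-p_j\ge\beta_i\ge0$. Moreover, the new $j$th term of the maximum in (4) lies between the old $j$th and the old $i$th terms. So no $\varphi_t$ changes, and we may also assume $\alpha_1\ge\dots\ge\alpha_n$.

*Step 2: slicing.* On $[0,c]$, define $g_{n+1}=0$ and

$$g_i(u)=\max\{g_{i+1}(u),\ \alpha_iu-\beta_i\},\qquad i=n,\dots,1.$$

Each $g_i$ is convex and piecewise linear, with slopes in $[0,\alpha_i]$, $g_i(0)=0$ and $g_i(c)=p_i$. Outside a finite set, $g_i'$ equals either $g_{i+1}'$ or $\alpha_i$, and therefore $g_i'\ge g_{i+1}'$.

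Since $\alpha$ is non-increasing, the indices $j\le k_t$ can be dropped from the maximum in (4), an empty maximum being zero. For $j>k_t$, the $j$th term is $(\alpha_jr_t-\beta_j)^+$. Consequently

$$\varphi_t(L)=\sum_{i=1}^ng_i(\sigma_i^t).\tag{6}$$

For $a>0$, let $\theta_i(a)$ be the length of $\{u\in[0,c]\mid g_i'(u)<a\}$. Then $\theta_i(a)\le\theta_{i+1}(a)$. Integrating $g_i'$ by level sets gives

$$g_i(u)=\int_0^{\alpha_i}(u-\theta_i(a))^+\,da.\tag{7}$$

At $u=c$ this says $\beta_i=\int_0^{\alpha_i}\theta_i(a)\,da$.

For $0<a\le\alpha_1$, the form $L_a=\sum_{i:\alpha_i\ge a}(x_i-\theta_i(a)z_i)$ is a staircase form supported on an initial segment of $N$. By (6), (7) and Proposition 4,

$$L=\int_0^{\alpha_1}L_a\,da,\qquad\varphi_t(L)=\int_0^{\alpha_1}\varphi_t(L_a)\,da.$$

Only finitely many forms $L_a$ occur, so these integrals are finite sums.

*Step 3: anchoring.* Consider one of these forms, with vector $\theta\in\mathbb R^s$. For each $i$, choose an interval $I_i\ni\theta_i$ whose ends are consecutive elements of $\{0,c\}\cup\{\sigma_i^t\mid t\in M\}$. On the polytope

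$$\{\theta'\in I_1\times\dots\times I_s\mid\theta'_1\le\dots\le\theta'_s\},$$

both the form and all its values $\varphi_t$ depend affinely on $\theta'$. We may therefore replace the form by a convex combination of forms given by vertices.

At a vertex, every maximal block of equal entries contains an entry $\theta'_i$ at an end of $I_i$, since otherwise the block could be shifted both ways. The value of the block is thus $0$, or $c$, or some $\sigma_i^t\in(0,c)$. In the last case $i=k_t+1$ and the value is $r_t$, so $t$ is an anchor.

A final block of value $c$ contributes nothing to any $\varphi_t$ and can be moved to $\ell$. What remains is zero or an anchored form supported on an initial segment of $N$. ∎

**Theorem 1** *For every $c>0$ and all levels $0\le b_0<\dots<b_U$, the polytope $P$ is described by (2), (3) and the anchored staircase inequalities (5) that satisfy conditions (i)–(iii) of Proposition 5.*

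*Proof* By Lemma 1, a point satisfying (2), (3) and all anchored inequalities satisfies $L(x,z)\le\sum_t\varphi_t(L)w_t$ for every $L$. It belongs to $P$ by Proposition 2. The equation in (3) defines the affine hull of $P$, so inequalities that do not define facets can be deleted. ∎

**Proposition 6** *The separation problem for $P$ can be solved in $O(n^2U+U^2)$ operations.*

*Proof* Let $(x^*,z^*,w^*)$ satisfy (2) and (3), with $z_1^*\ge\dots\ge z_n^*$. For given $S$ and $\theta$, the violation of (5) is largest when $j_1<\dots<j_s$.

Let $\vartheta_1<\dots<\vartheta_e$ be the elements of $\{0\}\cup\{r_t\mid t\in M\}$, and put $R(i,l)=\sum_tw_t^*(\sigma_i^t-\vartheta_l)^+$. For each $l$, these numbers are obtained in $O(n+U)$ operations by grouping the levels according to $k_t$.

Let $G(j,i,l)$ be the largest violation attainable with $i$ of the first $j$ arcs and with entries from $\{\vartheta_1,\dots,\vartheta_l\}$. Then

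$$G(j,i,l)=\max\big\{G(j-1,i,l),\ G(j,i,l-1),\ G(j-1,i-1,l)+x_j^*-\vartheta_lz_j^*-R(i,l)\big\},$$

where $G=0$ if $i=0$, and $G=-\infty$ if $i\ge1$ and $jl=0$. All inequalities considered are valid, and the values $\vartheta_l$ cover every anchored vector. By Theorem 1, the point is outside $P$ exactly when $G(n,i,e)>0$ for some $i$. Backtracking then gives a violated inequality. ∎

## 4 An integer node variable

In this section $c$ and $d$ are integers with $d>c>0$, and $b_t=dt$. Theorem 1 and the equation $y=\sum_ttw_t$ give an exact formulation of $Q$ with $U+1$ additional variables, which we now eliminate. A general projection argument would combine up to $U$ inequalities at a time. We show that the arithmetic of $c$ and $d$ also limits this number. The Euclidean algorithm plays a related role in the lifting of two-integer knapsack inequalities [1].

Let $\varepsilon_{-1}=c$ and $\varepsilon_0=d\bmod c$. As long as $\varepsilon_{i-1}>0$, define integers $a_i$, $\varepsilon_i$ and $q_i$ by

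$$\varepsilon_{i-2}=a_i\varepsilon_{i-1}+\varepsilon_i,\quad0\le\varepsilon_i<\varepsilon_{i-1},\qquad q_i=a_iq_{i-1}+q_{i-2},$$

with $q_{-1}=0$ and $q_0=1$. Thus $a_1,a_2,\dots$ are the partial quotients of the fractional part of $d/c$. Let $\|v\|$ be the distance from $v$ to the nearest multiple of $c$. We use two standard facts about convergents [10]:

$$q_id\equiv(-1)^i\varepsilon_i\pmod c,\qquad\|sd\|\ge\varepsilon_{i-1}\ \text{ for all integers }0<s<q_i.\tag{8}$$

Let $J\ge0$ be the first index with $q_J\ge U$ or $\varepsilon_J=0$, and put

$$\kappa=\min\Big\{U,\ 3+\sum_{i=1}^J(2a_i+1)\Big\}.$$

Call two levels $t<t'$ *exchangeable* if there are levels $u,v$ strictly between them, possibly equal, such that

$$u+v=t+t',\qquad r_u+r_v=r_t+r_{t'},\qquad r_u\ge\max\{r_t,r_{t'}\}.$$

**Lemma 2** *For such levels, $\varphi_t(L)+\varphi_{t'}(L)\le\varphi_u(L)+\varphi_v(L)$ for every linear form $L$.*

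*Proof* By Lemma 1 we may assume that $L$ is a staircase form. Put $\theta_i=c$ for $i>s$ and $A(k)=\sum_{i\le k}(c-\theta_i)$. The sequence $A$ is concave, and

$$\varphi_t(L)=\max\{A(k_t),\ A(k_t+1)-c+r_t\}.$$

We have $k_u+k_v=k_t+k_{t'}$. Since $d>c$, both $k_u$ and $k_v$ lie strictly between $k_t$ and $k_{t'}$.

If the same alternative attains the maximum at $t$ and at $t'$, use that alternative at $u$ and $v$ and apply concavity. Otherwise use the second alternative at $u$ and the first at $v$. As $k_u+1$ and $k_v$ lie in $[k_t+1,k_{t'}]$, concavity gives

$$A(k_u+1)+A(k_v)\ge A(k_t+1)+A(k_{t'})\ge A(k_t)+A(k_{t'}+1).$$

The claim follows because $r_u\ge\max\{r_t,r_{t'}\}$. ∎

**Lemma 3** *A set $T\subseteq M$ without an exchangeable pair has at most $\kappa+1$ elements.*

*Proof* For $1\le i\le J$, let $T_i=\{t\in T\mid\varepsilon_{i-1}<\|td\|\le\varepsilon_{i-2}\}$. We first show that $T_i$ has diameter at most $q_i$.

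Suppose that $t,t'\in T_i$ and $t'-t>q_i$. By (8), there are $s\in\{q_{i-1},q_i\}$ and $0\le\varepsilon\le\varepsilon_{i-1}$ with $sd\equiv\varepsilon$ if $r_t\ge r_{t'}$, and $sd\equiv-\varepsilon$ otherwise. The levels $t+s$ and $t'-s$ then have the remainders $\max\{r_t,r_{t'}\}+\varepsilon$ and $\min\{r_t,r_{t'}\}-\varepsilon$ in some order, because both numbers lie in $(0,c)$. So $t$ and $t'$ are exchangeable, a contradiction.

Delete the largest element of $T_i$. By (8), the remainders of the other elements are at least $\varepsilon_{i-1}$ apart. They lie in two intervals of length $\varepsilon_{i-2}-\varepsilon_{i-1}<a_i\varepsilon_{i-1}$. Hence $|T_i|\le2a_i+1$.

The whole set $T$ has diameter at most $q_J$. This is clear if $q_J\ge U$, and if $\varepsilon_J=0$ it follows by exchanging with $s=q_J$. The elements of $T$ outside all $T_i$ satisfy $\|td\|\le\varepsilon_{J-1}$. After deleting the largest of them, the numbers $td$ have representatives modulo $c$ in $[-\varepsilon_{J-1},\varepsilon_{J-1}]$ that are at least $\varepsilon_{J-1}$ apart. So there are at most four such elements in total.

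Thus $|T|\le4+\sum_{i=1}^J(2a_i+1)$, and clearly $|T|\le U+1$. ∎

The next proof minimizes a strictly convex potential, an idea used by Eisenbrand and Shmonin [7] to bound supports in integer cones.

**Proposition 7** *Every point of $Q$ is a convex combination of points of $Y$ that use at most $\kappa+1$ values of $y$.*

*Proof* Among the preimages of the point in $P$, choose one that minimizes $\sum_tt^2w_t$. Suppose that the support of $w$ contains an exchangeable pair $t,t'$. Move the same small weight from $t$ to $u$ and from $t'$ to $v$. The new point is in $P$ by Lemma 2 and Proposition 2. It has the same image and a smaller potential, a contradiction. Lemma 3 now applies to the support of $w$. ∎

To define the inequalities, choose $h\ge1$ anchored staircase forms $L^1,\dots,L^h$ with nested supports, and levels $t_0<\dots<t_h$. Let $D$ be the $(h-1)\times h$ matrix with entries

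$$D_{li}=(t_{l+1}-t_l)\varphi_{t_{l-1}}(L^i)-(t_{l+1}-t_{l-1})\varphi_{t_l}(L^i)+(t_l-t_{l-1})\varphi_{t_{l+1}}(L^i).$$

Let $D^{(i)}$ be $D$ without column $i$, an empty determinant being $1$. Put

$$L=\sum_{i=1}^h|\det D^{(i)}|\,L^i,\qquad\delta=\frac{\varphi_{t_1}(L)-\varphi_{t_0}(L)}{t_1-t_0},\qquad\gamma=\max_{t\in M}\{\varphi_t(L)-\delta t\}.$$

All values of $\varphi$ here are given by (4) after sorting the arcs. We call

$$L(x,z)\le\gamma+\delta y\tag{9}$$

a *combined staircase inequality of order $h$*. It is valid for $Q$ by the choice of $\gamma$, and there are finitely many such inequalities.

**Theorem 2** *For all integers $d>c>0$ and all $n,U\ge1$, the polytope $Q$ is described by (2), $0\le y\le U$ and the inequalities (9) of order at most $\kappa$. In every facet-defining inequality, the coefficients of $x$ take at most $\kappa$ different non-zero values.*

*Proof* The polytope $Q$ is full-dimensional. Let $F$ be a facet that is not given by (2) or by a bound on $y$, and let $L\le\gamma+\delta y$ define it. Then $L\ne0$.

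By Proposition 7, $F$ is the union of the finitely many polytopes $\operatorname{conv}(Z_T)$ with $|T|\le\kappa+1$, where $Z_T=\{(x,z,y)\in Y\cap F\mid y\in T\}$. Hence some $Z=Z_T$ affinely spans the hyperplane of $F$. Delete from $T$ the levels that do not occur in $Z$. Then $\varphi_t(L)=\gamma+\delta t$ for $t\in T$. Also $|T|\ge2$, since $L\neq0$.

Apply Lemma 1 to $L$. At a point of $Z$ with $y=t$, every $L^i$ attains $\varphi_t(L^i)$, and every inequality (2) with a positive multiplier is tight. Such an inequality would define $F$, so there is none. Thus $L=\sum_i\mu_iL^i$, and $\mu$ is a non-zero element of the pointed cone

$$C=\Big\{\nu\ge0\ \Big|\ t\mapsto\sum_i\nu_i\varphi_t(L^i)\text{ is affine on }T\Big\}.$$

Let $\nu$ span an extreme ray of $C$, and renumber its support as $1,\dots,h$. Let $\gamma'+\delta't$ be the corresponding affine function, and put $L'=\sum_i\nu_iL^i$. Then $L'=\gamma'+\delta'y$ on $Z$, so $(L',\gamma',\delta')$ is a multiple of $(L,\gamma,\delta)$. The factor is positive, because every anchored form is positive at $(x,z)=(c\mathbf 1,\mathbf 1)$.

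By extremality, the matrix with rows

$$\big(1,\ t,\ \varphi_t(L^1),\dots,\varphi_t(L^h)\big),\qquad t\in T,$$

has a one-dimensional kernel. Its rank is therefore $h+1$, and $h\le|T|-1\le\kappa$.

Choose $h+1$ independent rows $t_0<\dots<t_h$ and form $D$. A vector lies in the kernel of $D$ exactly when the corresponding combination of the $\varphi_t(L^i)$ is affine on these levels. So this kernel is spanned by $\nu$. By Cramer's rule, $(|\det D^{(i)}|)_i$ is a positive multiple of $\nu$, and the resulting inequality (9) defines $F$.

The last assertion follows because the $h$ supports are nested. ∎

For $U=2$, only single forms and pairs $|D_{12}|L^1+|D_{11}|L^2$ are needed, whatever $c$, $d$ and $n$ are. If the partial quotients are bounded, then $\kappa=O(\log(U+1))$, since the $q_i$ grow exponentially. Yao and Knuth [14] proved that the sum of the partial quotients, averaged over the residues of $d$ modulo $c$, is $O(\log^2c)$. The same bound therefore holds for the average of $\kappa$, uniformly in $n$ and $U$.

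*Remark 1* Some models also impose $z_j\le y$ for all $j$. This replaces $X^0$ by the origin, which does not alter any $\varphi_t(L)$ with $\beta\ge0$. The only change in Lemma 1 concerns the terms $|\beta_j|z_j$ removed in Step 1: now $z_j$ is counted among the forms $L^i$, with $\varphi_t(z_j)=\min\{t,1\}$.

The convex hull in the variables $(x,z,w)$ is then given by (2), (3), the anchored inequalities (5) and $z_j\le1-w_0$. Lemma 2 remains true because $\min\{t,1\}$ is concave. Hence Theorem 2 holds for this variant, with the same proof, when the forms $z_j$ are admitted in (9) alongside the nested staircase forms.

## 5 Facets with large coefficients

The flow coefficients in Theorem 1 are all $0$ or $\pm1$. The next result shows that the high orders and large multipliers allowed in Theorem 2 do occur.

**Theorem 3** *Let $U\ge2$, $n=2U-1$, $c=U+1$, $d=2U+1$ and $\mu_\tau=2^{\tau-1}(\tau-1)!$. Then*

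$$z_1+\sum_{\tau=1}^{U-1}\mu_\tau\sum_{j=1}^{2\tau+1}\big(x_j-(c-\tau)z_j\big)\le\mu_U\,y\tag{10}$$

*defines a facet of $Q$.*

*Proof* For $1\le t\le U$ we have $k_t=2t-1$ and $r_t=c-t$. Let $L^\tau$ be the inner sum in (10). By Proposition 4, $\varphi_t(L^\tau)$ equals $(2\tau-1)t$ for $t\le\tau$ and $\tau(2\tau+1)$ for $t>\tau$. That is,

$$\varphi_t(L^\tau)=2\tau\min\{t,\tau+1\}-\min\{t,\tau\}.$$

Since $\mu_{\tau+1}=2\tau\mu_\tau$, the sum $\sum_\tau\mu_\tau\varphi_t(L^\tau)$ telescopes to $\mu_Ut-\min\{t,1\}$. With $z_1\le1$, this proves validity for $y\ge1$. For $y=0$ we have $x=0$, and every $z_j$ has a negative coefficient in (10).

The origin satisfies (10) with equality. So do the following points, in which all arcs not mentioned are closed.

(a) For $1\le t\le U$ and $2t\le j\le2t+3$, take $y=t$, fill arcs $1,\dots,2t-1$, and send $c-t$ through arc $j$ if $j\le n$.

(b) For $j\in\{2,3\}$, take $y=1$, fill arc $j$, and send $c-1$ through arc $1$.

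Indeed, these points have $z_1=1$ and attain $\varphi_y(L^\tau)$ for every $\tau$.

Consider an equation satisfied by the origin and by all these points. After subtracting a multiple of the equation of (10), it can be written as

$$\sum_j\big(p_jz_j+\alpha_j(x_j-cz_j)\big)=0.$$

We show that all its coefficients vanish. Put $p_j=\alpha_j=0$ for $j>n$. The points (a) give

$$\sum_{i=1}^{2t-1}p_i+p_j-t\alpha_j=0,\qquad1\le t\le U,\quad2t\le j\le2t+3.\tag{11}$$

Subtracting the equations for consecutive levels yields

$$\alpha_{2t+2}=\alpha_{2t+3}=p_{2t}+p_{2t+1},\qquad1\le t<U.\tag{12}$$

Comparing (b) with (a) gives $\alpha_1=\alpha_2=\alpha_3$. Hence $\alpha_{2t}=\alpha_{2t+1}$ for every $t\ge1$, and (11) gives $p_{2t}=p_{2t+1}$.

Suppose that the coefficients of arcs $2t+2$ and $2t+3$ vanish, as they do for $t=U-1$. Then $p_{2t}=p_{2t+1}=0$ by (12). Equation (11) with $j=2t+2$ gives $\sum_{i<2t}p_i=0$. With $j=2t$ and $j=2t+1$ it then gives $\alpha_{2t}=\alpha_{2t+1}=0$. Descending to $t=1$, we also obtain $p_1=0$ and $\alpha_1=\alpha_2=0$. ∎

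The points used above satisfy $z_j\le y$, so (10) also defines a facet for the variant of Remark 1.

*Example 2* For $U=3$ we have $n=5$, $c=4$ and $d=7$, and the facet is

$$3(x_1+x_2+x_3)+2(x_4+x_5)-6z_1-7(z_2+z_3)-4(z_4+z_5)\le8y.$$

Inequality (10) has $U-1$ different non-zero flow coefficients, so it requires order at least $U-1$. Here $d/c$ has the continued fraction $[1;1,U]$. In the worst case, therefore, the bound $U$ in Theorem 2 is tight to within one, and the bound by partial quotients is tight up to a constant factor.

Lower bounds on the coefficients of strong formulations have been studied by Hojny [9]. In our setting, a standard application of Cramer's rule turns Theorem 3 into a lower bound on the number of variables.

**Corollary 1** *For the instance of Theorem 3, suppose that $Q$ is the projection of a linear system with $m$ additional variables and any finite number of inequalities. If its constraint matrix has integer entries of absolute value at most $\Delta$, then*

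$$(m+1)!\,\Delta^{m+1}\ge2^{U-1}(U-1)!.$$

*In particular, $\Delta\le U^a$ implies $m+1\ge U/(2a+2)$. Conversely, $U+1$ additional variables suffice with $\Delta<3U^2$.*

*Proof* Write the system as $Bv+B'u\le f$, where $v=(x,z,y)$ and $u\in\mathbb R^m$. Some extreme ray $\lambda$ of $\{\lambda\ge0\mid\lambda^\top B'=0\}$ produces a positive multiple of (10). It has at most $m+1$ non-zero entries, which can be scaled to be absolute values of minors of $B'$ of order at most $m$. Then $\lambda^\top B$ is integral, with entries of absolute value at most $(m+1)!\,\Delta^{m+1}$.

The coefficients of $z_1$ and $z_2$ in (10) differ by one, so the multiple is a positive integer. Comparing the coefficients of $y$ proves the first claim.

The second claim is clear if $m+1>U$. Otherwise it follows from

$$U^{(a+1)(m+1)}\ge2^{U-1}(U-1)!\ge U!\ge U^{U/2}.$$

Finally, the system of Theorem 1 together with $y=\sum_ttw_t$ has integer coefficients of absolute value at most $nc<3U^2$. ∎

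## 6 Conclusions and future research

For constant arc capacities, the description of Agra and Doostmohammadi extends from an open or closed node to any finite list of node capacities. With level indicators, all non-trivial facets have a closed form and can be separated by dynamic programming. With a single integer node variable and integers $d>c$, every non-trivial facet combines at most $\kappa$ staircase inequalities. In the worst case, superpolynomial coefficients can be avoided only by keeping $\Omega(U)$ additional variables.

The family (9) contains redundant members, and we have not characterized those that define facets. Two further questions are whether $Q$ has a combinatorial separation algorithm, and how staircase inequalities should be lifted when the arc capacities differ.
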